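\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Estimating functional moving averages beyond the root-$n$ rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation of a functional moving average is usually treated as an ill-posed problem with rates slower than root-$n$. This paper shows that in infinite dimensions the rates can be much faster. The processes considered are invertible, fully observed and of known order $q$, and their innovations satisfy a fourth-moment condition. The idea is to regress a block of $q$ curves on its future as well as on its past. For Gaussian innovations with covariance eigenvalues $O(j^{-\alpha})$, $\alpha>1$, the local asymptotic minimax risk of smooth linear functionals of the operators is found exactly. It is proportional to the error of interpolating the block, and this error is zero for almost every last coefficient, in the sense of prevalence. For eigenvalues of exact order $j^{-\alpha}$, almost every last coefficient can be estimated, in a fixed direction, with squared covariance-weighted error $n^{-\alpha}$ up to logarithms. Observing the innovations would not improve this exponent. For $q=1$, minimax rates ranging from $n^{-\alpha/(\alpha+1)}$ to $n^{-\alpha}$ are determined up to logarithms. In the infinite-dimensional version of a simulation design of Aue and Klepsch, the best attainable operator-norm error decays exponentially in $n$.
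\end{abstract}

\section{Introduction}\label{sec:intro}

Autoregressions and moving averages are the two elementary linear models for time series of curves; see Bosq \cite{bosq}. The statistical limits of the first are by now well studied. Mas and Roche \cite{mas} recently obtained minimax prediction rates for first-order functional autoregressions, none of which is faster than $1/n$. Less is known about functional moving average (FMA) processes. Turbillon et al.\ \cite{turbillon} estimated an FMA(1) operator from a quadratic moment equation. Aue and Klepsch \cite{ak} gave consistency results for estimators derived from the functional Innovations Algorithm of Klepsch and Kl\"uppelberg \cite{kk}. Kuenzer \cite{kuenzer} constructed consistent estimators of functional ARMA models, and K\"uhnert et al.\ \cite{kra} derived convergence rates for invertible processes under smoothness conditions. These works do not go beyond the root-$n$ rate. Nor is the classical benchmark of the Gaussian likelihood directly available in function spaces; see Durand and Roueff \cite{durand}.

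This paper asks how accurately FMA operators can be estimated. The answer rests on a property specific to moving averages. If $q$ consecutive curves are deleted from an FMA$(q)$ process, the curves after the gap are independent of those before it. The later curves can therefore be added to a predictive regression without changing the coefficients of the earlier ones. Their effect is to lower the noise from the prediction error to the \emph{interpolation error}, whose covariance operator is denoted by $K$. In finite dimensions this gains a constant factor. In infinite dimensions $K$ is typically zero, so that the regression has no noise at all.

Consider invertible processes of known order whose innovations satisfy a fourth-moment condition, and let $\lambda_j$ be the eigenvalues of the innovation covariance $\Sigma$. The main results are as follows.
\begin{enumerate}
\item For Gaussian innovations with $\lambda_j=O(j^{-\alpha})$, $\alpha>1$, the efficiency bound for smooth linear functionals of the operators is $\Sigma^{-1}\otimes K$. It is attained without knowledge of $\Sigma$. If $K=0$, the local asymptotic minimax risk on the root-$n$ scale is zero (Theorem \ref{th:eff}).
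\item Whatever the other coefficients, $K=0$ for almost every last coefficient $\theta_q$. If $\lambda_j\asymp j^{-\alpha}$, then for almost every $\theta_q$ the excess prediction risk and the squared weighted estimation error in a fixed direction are at most $n^{-\alpha}$ up to logarithms. For directions that involve $\theta_q$ this exponent is optimal, even if the innovations are observed (Theorem \ref{th:ae}).
\item For $q=1$, $\lambda_j=O(j^{-\alpha})$ and the same losses, the minimax rate is $n^{-\alpha(1+s\alpha)/(1+\alpha)}$ up to logarithms. Here $s\in[0,1]$ measures how stably an innovation can be recovered from the next curve, and $s=0$ is the unrestricted case (Theorem \ref{th:minimax}).
\item In the FMA(1) simulation design of \cite{ak} with fast eigenvalue decay, taken with infinitely many basis functions, the optimal operator-norm error lies between $2^{-n}$ and $e^{-cn}$ for almost every operator and weight (Theorem \ref{th:design}).
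\end{enumerate}
Item 1 shows that the gain is locally uniform, unlike superefficiency of the Hodges type.

Several ingredients have classical antecedents. Interpolation errors are described by the Kolmogorov theory; see Rozanov \cite{rozanov}. The Fisher information of a scalar moving average is a Toeplitz matrix of inverse autocovariances, a structure used by Durbin \cite{durbin} and Cleveland \cite{cleveland}, and Walker \cite{walker} gained efficiency from autocorrelations known to vanish. Estimating impulse responses by direct regression is the local projection method of Jord\`a \cite{jorda}. Faust and Wright \cite{faust} sharpened predictive regressions with regressors that are observed only later. That dense operator ranges can intersect trivially goes back to von Neumann; see Fillmore and Williams \cite{fillmore}. The consequences for the estimation of functional time series appear to be new.

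Section \ref{sec:setting} fixes the model and the loss functions. Section \ref{sec:method} introduces the estimator and the efficiency bound, and Section \ref{sec:rates} contains the rates. Conclusions are drawn in Section \ref{sec:concl}. All proofs are collected in Section \ref{sec:proofs}.

\section{Setting}\label{sec:setting}

Let $H$ be a real, separable, infinite-dimensional Hilbert space. Bounded and Hilbert--Schmidt operators are denoted by $\cL$ and $\cS$, with norms $\|\cdot\|_\cL$ and $\|\cdot\|_\cS$, and $x\otimes y=\ip{x}{\cdot}y$. The observations $X_1,\dots,X_n$ come from the FMA$(q)$ process
\begin{equation}\label{eq:fma}
X_t=\sum_{\ell=0}^q\theta_\ell\eps_{t-\ell},\qquad t\in\mathbb Z,
\end{equation}
where $\theta_0=I$ and $q\ge1$ is known. The parameter of interest is $\Theta\colon H\to H^q$, $\Theta x=(\theta_1x,\dots,\theta_qx)$. The innovations are independent, identically distributed and centered. Their covariance operator $\Sigma$ is unknown and need not be injective. It has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and orthonormal eigenfunctions $\nu_j$. Put $\theta(z)=\sum_\ell\theta_\ell z^\ell$, and let $\sum_{j\ge0}\phi_jz^j$ be its inverse as a power series.

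\begin{assumption}\label{ass}
There are $M\ge3$ and $\rho\in(0,1)$ such that
\begin{enumerate}
\item[(i)] $\E\|\eps_0\|^2\le M$ and $\E\ip{\eps_0}{x}^4\le M\ip{\Sigma x}{x}^2$ for all $x\in H$;
\item[(ii)] $\sum_{\ell=0}^q\|\theta_\ell\|_\cL\le M$ and $\|\phi_j\|_\cL\le M\rho^j$ for all $j\ge0$.
\end{enumerate}
\end{assumption}

Part (i) covers Gaussian innovations. Part (ii) holds for some $M$ and $\rho$ exactly when $\theta(z)$ is invertible for all complex $|z|\le1$, and $\Theta$ is then called \emph{invertible}. By Cauchy's estimates, it holds with common constants in a neighborhood of any invertible $\Theta$. The size of $\Sigma$ is measured by
\[
N(\gamma)=\sum_j\frac{\lambda_j}{\lambda_j+\gamma},\qquad\gamma>0 .
\]
If $\lambda_j\le Mj^{-\alpha}$ with $\alpha>1$, then $N(\gamma)\le C\gamma^{-1/\alpha}$. Here and below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

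For $k\ge1$, define a block, its past and its future by
\[
Y=(X_1,\dots,X_q),\qquad U=(X_0,\dots,X_{1-k}),\qquad V=(X_{q+1},\dots,X_{q+k}).
\]
For a direction $y=(y_1,\dots,y_q)\in H^q$, write $\ip yY=p_y+e_y$, where
\begin{equation}\label{eq:split}
\begin{aligned}
p_y&=\sum_{j=0}^{q-1}\ip{a_j}{\eps_{-j}},&\qquad a_j&=\sum_{\ell=1}^{q-j}\theta_{\ell+j}^*y_\ell,\\
e_y&=\sum_{t=1}^q\ip{z_t}{\eps_t},& z_t&=\sum_{\ell=t}^q\theta_{\ell-t}^*y_\ell .
\end{aligned}
\end{equation}
By invertibility, $p_y=\E[\ip yY\mid X_t,\,t\le0]$. The pair $(p_y,U)$ depends only on $(\eps_t\colon t\le0)$, and the pair $(e_y,V)$ only on $(\eps_t\colon t\ge1)$. \emph{The two pairs are therefore independent.}

The excess prediction risk of a filter $B=(B_0,\dots,B_{k-1})\colon H^k\to H^q$ and the weighted estimation error of an operator $T\colon H\to H^q$ are
\[
R_y(B)=\E\big(p_y-\ip y{BU}\big)^2,\qquad L_y(T)=\|\Sigma^{1/2}(T-\Theta)^*y\|^2 .
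\]
An estimated filter is held fixed in this expectation, so that it is evaluated on an independent copy of the process. Retaining only the contribution of $\eps_0$ gives
\begin{equation}\label{eq:LR}
L_y(B_0)\le R_y(B).
\end{equation}
Upper bounds will be proved for $R_y$ and lower bounds for $L_y$, so each applies to both losses. The symbol $\sum_y$ denotes summation over an orthonormal basis of $H^q$. The total losses are $R(B)=\sum_yR_y(B)$ and $L(T)=\sum_yL_y(T)=\|(T-\Theta)\Sigma^{1/2}\|_\cS^2$.

\section{Estimation methodology}\label{sec:method}

\subsection{Linear interpolation in function spaces}

Let $\tilde e_y$ be the residual of $\ip yY$ after orthogonal projection onto the closed span of the variables $\ip x{X_t}$ with $x\in H$ and $t\notin\{1,\dots,q\}$. The \emph{interpolation error operator} $K$ on $H^q$ is defined by
\[
\ip{Ky}{y'}=\E[\tilde e_y\tilde e_{y'}].
\]
By \eqref{eq:split}, $\tilde e_y$ is also the residual of $e_y$ after projection onto the future $(X_t\colon t>q)$.

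For $v\in H^q$, define $w_j\in H$ and $\cE(v)\in[0,\infty]$ by
\begin{equation}\label{eq:energy}
\sum_{j\ge1}w_jz^j=\theta(z)^{-1}\sum_{\ell=1}^qv_\ell z^\ell,\qquad \cE(v)=\sum_{j\ge1}\|\Sigma^{-1/2}w_j\|^2 .
\end{equation}
Here $\Sigma^{-1/2}$ is the Moore--Penrose inverse, and $\cE(v)=\infty$ unless every $w_j$ lies in the range of $\Sigma^{1/2}$. The following is a form of Kolmogorov's interpolation formula.

\begin{prop}\label{prop:K}
Under Assumption \ref{ass}, $\cE(Ky)=\ip{Ky}y$, and $\ip vy^2\le\cE(v)\ip{Ky}y$ whenever $\cE(v)<\infty$. In particular, $K=0$ if and only if $\cE(v)=\infty$ for all $v\ne0$.
\end{prop}

Two examples with $q=1$ show the possible behavior. If $\theta_1$ commutes with $\Sigma$ and $\|\theta_1\|_\cL<1$, the choice $v=\Sigma y$ gives $K\ge(1-\|\theta_1\|_\cL^2)\Sigma$. On the other hand, let $\eps_t$ be Brownian motions on $[0,1]$, and let $\theta_1$ be multiplication by a continuous, nowhere differentiable function $g$ with $\sup|g|<1$. Then $\cE(v)<\infty$ requires both $v$ and $gv$ to be absolutely continuous. This forces $v=0$, and so $K=0$.

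A finite sample gives access only to regularized projections. Their errors are
\[
\tau_k(\gamma;y)=\min_{\beta\in H^k}\big\{\E(p_y-\ip\beta U)^2+\gamma\|\beta\|^2\big\},\qquad
\kappa_k(\gamma;y)=\min_{\beta\in H^k}\big\{\E(e_y-\ip\beta V)^2+\gamma\|\beta\|^2\big\}.
\]
Both increase in $\gamma$ and decrease in $k$, and $\kappa_k(\gamma;y)\to\ip{Ky}y$ as $k\to\infty$ and $\gamma\to0$. Moreover, $p_y=\sum_{i\ge0}\ip{\beta_i}{X_{-i}}$ with $\beta_i=\sum_{j\le\min(i,q-1)}\phi_{i-j}^*a_j$. Keeping the first $k$ terms gives
\begin{equation}\label{eq:tau}
\tau_k(\gamma;y)\le C(\gamma+\rho^{2k})\sum_{j<q}\|a_j\|^2,
\end{equation}
with $C$ depending only on $M$, $\rho$ and $q$.

\subsection{Two-sided regression}

\begin{algo}[\bf Two-sided regression]\label{algo}
Choose $k\ge1$ and $0<\gamma_1\le\gamma_2$. Put $m=\lfloor n/(4(k+q))\rfloor$. For $i=1,\dots,2m$, let $(Y_i,U_i,V_i)$ be the window $(Y,U,V)$ shifted forward in time by $(2i-1)(k+q)$.
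\begin{enumerate}
\item[(1)] Compute the operators $(\hat A,\hat A^+)$ that minimize
\[
\frac1m\sum_{i=1}^m\|Y_i-AU_i-A^+V_i\|^2+\gamma_1\big(\|A\|_\cS^2+\|A^+\|_\cS^2\big).
\]
\item[(2)] Compute the filter $\hat B$ that minimizes
\[
\frac1m\sum_{i=m+1}^{2m}\|Y_i-\hat A^+V_i-BU_i\|^2+\gamma_2\|B\|_\cS^2 .
\]
\item[(3)] Set $\hat\Theta=\hat B_0$.
\end{enumerate}
\end{algo}

Step (1) learns how to read the noise off the future. Step (2) subtracts this noise and regresses on the past. Future curves are needed only for fitting, since the predictor $\hat BU$ uses past curves alone.

\begin{theorem}\label{th:oracle}
Let Assumption \ref{ass} hold. There are $c,C>0$, depending only on $M$ and $q$, with the following property. If $m\ge1$ and $kN(\gamma_1)\le cm$, then there is an event $\Omega$ with $\PP(\Omega)\ge1-2e^{-cm}$ such that, for all $y\in H^q$,
\[
\E\big[R_y(\hat B)1_\Omega\big]\le C\Big\{\tau_k(\gamma_2;y)+\frac{kN(\gamma_2)}{m}\,\kappa_k(\gamma_1;y)\Big\}.
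\]
\end{theorem}

The bound has the usual form for ridge regression, with $\kappa_k(\gamma_1;y)$ in place of the noise variance. It involves neither spectral gaps nor lower bounds on eigenvalues. As $\Omega$ does not depend on $y$, summation gives a bound for $R(\hat B)$.

\subsection{The efficiency bound}

The next theorem shows that $K$ is the exact noise level of the problem. The law of the innovations is fixed, and $\E_{\Theta'}$ denotes expectation when the parameter is $\Theta'$.

\begin{theorem}\label{th:eff}
Let Assumption \ref{ass} hold, let $y\in H^q$, and let $x=\Sigma u$ for some $u\in H$. For an estimator $T_n$ put
\[
\mathcal R_n(T_n,\delta)=\sup_{\|\Theta'-\Theta\|_\cL\le\delta}n\,\E_{\Theta'}\big(T_n-\ip{\Theta'x}y\big)^2 .
\]
\begin{enumerate}
\item[(i)] There are estimators $T_n$, depending only on the data, $q$, $x$ and $y$, such that, if $\lambda_j=O(j^{-\alpha})$ for some $\alpha>1$,
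\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(T_n,\delta)\le\ip{\Sigma u}u\ip{Ky}y .
\]
\item[(ii)] If the innovations are Gaussian, then for all estimators $T_n$, even those that use $\Sigma$, and all $\delta>0$,
\[
\liminf_{n\to\infty}\mathcal R_n(T_n,\delta)\ge\ip{\Sigma u}u\ip{Ky}y .
\]
\end{enumerate}
\end{theorem}

For a scalar MA(1) coefficient the formula gives the maximum likelihood variance $1-\theta_1^2$, whereas the innovations estimator has variance $1$; see Chapter 8 of Brockwell and Davis \cite{bd}. In the Brownian example above the bound is zero. Theorem \ref{th:eff} does not say how far below $1/n$ the risk then falls. That question is taken up next.

\section{Rates of convergence}\label{sec:rates}

\subsection{Almost every moving average}

A statement is said to hold for \emph{almost every} $\theta_q$ if there is a centered Gaussian random element $\Xi$ of $\cS$ such that, for every $\theta^\circ\in\cL$, the statement holds with probability one at $\theta_q=\theta^\circ+\Xi$. This is prevalence in the sense of Christensen \cite{christensen} and Hunt et al.\ \cite{hunt}, witnessed by a Gaussian measure. For Borel properties in finite dimensions it means Lebesgue almost everywhere. Statements that presuppose invertibility are regarded as true when it fails. The invertible parameters form an open set and $\Xi$ is arbitrarily small with positive probability, so such statements hold on a dense subset of them.

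\begin{theorem}\label{th:ae}
Fix an innovation law satisfying Assumption \ref{ass}(i), operators $\theta_1,\dots,\theta_{q-1}\in\cL$ and a direction $y\in H^q$.
\begin{enumerate}
\item[(i)] For almost every $\theta_q$ with $\Theta$ invertible, $K=0$.
\item[(ii)] Suppose that $\lambda_j=O(j^{-\alpha})$, $\alpha>1$. Take $k=\lceil\log^2n\rceil$ and $\gamma_1=\gamma_2=n^{-\alpha}(\log n)^{5\alpha}$. For almost every $\theta_q$ with $\Theta$ invertible,
\[
L_y(\hat\Theta)\le R_y(\hat B)=O_\PP\big(n^{-\alpha}(\log n)^{5\alpha+2}\big).
\]
For almost every $\theta_q$ with $\Theta$ invertible and Hilbert--Schmidt,
\[
L(\hat\Theta)\le R(\hat B)=O_\PP\big(n^{-\alpha(\alpha-1)/(\alpha+1)}(\log n)^{5\alpha+4}\big).
\]
\item[(iii)] Suppose that $y_q\ne0$. Let $T_n$ be any estimators, which may use $\eps_{1-q},\dots,\eps_n$ in addition to the data. For almost every $\theta_q$, almost surely for all large $n$,
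\[
L_y(T_n)\ge\frac{\lambda_{2n}}{4\log^2(2n+1)} .
\]
\end{enumerate}
\end{theorem}

The exceptional sets may depend on $y$ and, in (iii), on the estimators. If $\lambda_j\asymp j^{-\alpha}$, the directional bounds in (ii) and (iii) agree up to logarithms, and the rate is faster than $1/n$ for every $\alpha>1$. The bound on the total risk is $o(1/n)$ when $\alpha>1+\sqrt2$; it is not claimed to be sharp.

\subsection{Minimax rates}

Let $q=1$, and fix a unit vector $y\in H$, $\alpha>1$, $s\in[0,1]$ and $M\ge\max(48,8^\alpha)$. Let $\mathcal P_s$ consist of the FMA(1) processes that satisfy Assumption \ref{ass} with $\rho=1/2$, together with
\[
\lambda_j\le Mj^{-\alpha}\quad(j\ge1),\qquad\kappa_1(\gamma;y)\le M\gamma^s\quad(0<\gamma\le1).
\]
The last condition is void for $s=0$, because $\kappa_1(\gamma;y)\le\ip{\Sigma y}y\le M$.

\begin{theorem}\label{th:minimax}
Put $\psi_n=n^{-\alpha(1+s\alpha)/(1+\alpha)}$.
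\begin{enumerate}
\item[(i)] With $k=\lceil\log^2n\rceil$, $\gamma_1=n^{-\alpha}(\log n)^{5\alpha}$ and $\gamma_2=\psi_n(\log n)^{5\alpha}$,
\[
\sup_{\mathcal P_s}\PP\big(R_y(\hat B)>\psi_n(\log n)^{5\alpha+1}\big)\to0 .
\]
\item[(ii)] There is $c>0$ such that $\inf_{T_n}\sup_{\mathcal P_s}\PP(L_y(T_n)\ge c\psi_n)\to1$, where the infimum is over all estimators based on $X_1,\dots,X_n$.
\end{enumerate}
\end{theorem}

The exponent of the minimax rate exceeds one exactly when $s>1/\alpha$. Comparison with Theorem \ref{th:ae} shows that almost every process is estimated at the rate of the easiest class, $s=1$.

\subsection{A random operator design}

Section 5 of Aue and Klepsch \cite{ak} compares FMA(1) estimators in operator norm. The design with fast eigenvalue decay specified there uses finitely many elements of an orthonormal basis $(f_j)$. Without that truncation it reads as follows. The innovations are Gaussian with $\Sigma=\sum_j4^{-j}f_j\otimes f_j$. The entries $\ip{\tilde\theta f_i}{f_j}$ of a random operator $\tilde\theta$ are independent $N(0,2^{-i-j})$ variables. Finally, $\theta_1=a\tilde\theta/\|\tilde\theta\|_\cL$ for a weight $a\in(0,1)$.

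\begin{theorem}\label{th:design}
In this design the following statements hold.
\begin{enumerate}
\item[(i)] There are an absolute constant $c>0$ and estimators $\check\theta_n$ such that, for almost every realization of $\tilde\theta$ and every $a\in(0,1)$, almost surely for all large $n$,
\[
\|\check\theta_n-\theta_1\|_\cL\le\|\check\theta_n-\theta_1\|_\cS\le e^{-cn}.
\]
\item[(ii)] For any estimators $T_n$, almost every realization of $\tilde\theta$ and Lebesgue almost every $a$, almost surely $\|T_n-\theta_1\|_\cL\ge2^{-n}$ for all large $n$.
\end{enumerate}
\end{theorem}

The estimator in (i) is that of Algorithm \ref{algo} with exponentially small penalties, restricted to a number of basis functions proportional to $n$.

\section{Conclusions}\label{sec:concl}

The difficulty of estimating an invertible functional moving average is governed by its interpolation error. When the coefficients map the innovations into sufficiently different directions, this error vanishes. Directions of small variance, which dimension reduction would discard, then reveal the noise in the leading directions, and the root-$n$ rate can be surpassed.

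The results concern fully observed curves and a known order. With measurement error or a fixed number of basis functions, one should expect a smaller constant instead of a faster rate. The tuning in Theorems \ref{th:ae} and \ref{th:minimax} uses $\alpha$ and, in the latter, $s$. Logarithmic factors and the constant in Theorem \ref{th:design} have not been optimized, and no claim is made about small samples. Data-driven tuning and discretely observed curves are natural next steps.

\section{Proofs}\label{sec:proofs}

Three lemmas are needed. The first combines the small-ball method of Koltchinskii and Mendelson \cite{km} with the effective dimension analysis of ridge regression in Caponnetto and De Vito \cite{cdv}.

\begin{lemma}\label{lem:ridge}
Let $W$ be a real and $Z$ a Hilbert space valued random variable, both centered and square integrable. Suppose that every $S=aW+\ip\beta Z$ satisfies $\E S^4\le M(\E S^2)^2$. Let $(W_i,Z_i)$, $i\le m$, be independent copies, and define
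\begin{gather*}
\Gamma=\E[Z\otimes Z],\qquad\hat\Gamma=\frac1m\sum_iZ_i\otimes Z_i,\qquad N_\Gamma=\operatorname{tr}\big(\Gamma(\Gamma+\gamma)^{-1}\big),\\
J(\beta)=\E(W-\ip\beta Z)^2+\gamma\|\beta\|^2,\qquad
\hat\beta=(\hat\Gamma+\gamma)^{-1}\frac1m\sum_iW_iZ_i,\qquad\tilde\beta=(\hat\Gamma+\gamma)^{-1}\E[WZ].
\end{gather*}
There are $c,C>0$ depending only on $M$ such that, if $N_\Gamma\le cm$, the event $\Omega=\{\hat\Gamma+\gamma\ge c(\Gamma+\gamma)\}$ has probability at least $1-e^{-cm}$, and
\[
\E\big[(J(\hat\beta)-\min J)1_\Omega\big]\le C\frac{N_\Gamma}m\min J,\qquad
\E\big[(J(\tilde\beta)-\min J)1_\Omega\big]\le C\frac{N_\Gamma}m\,\E W^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V=\{v\colon\ip{\Gamma v}v=1,\ \gamma\|v\|^2\le1\}$ and $\varphi(t)=\min\{1,(4|t|-1)_+\}$. The function $\varphi$ is $4$-Lipschitz, and $1_{\{|t|\ge1/2\}}\le\varphi(t)\le16t^2$. The Paley--Zygmund inequality gives $\E\varphi(\ip vZ)\ge1/(2M)$ on $\mathcal V$. Since $\|(\Gamma+\gamma)^{1/2}v\|^2\le2$ on $\mathcal V$, symmetrization and contraction with Rademacher signs $\sigma_i$ yield
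\[
\E\sup_{v\in\mathcal V}\Big\{\E\varphi(\ip vZ)-\frac1m\sum_i\varphi(\ip v{Z_i})\Big\}
\le8\sqrt2\,\E\Big\|\frac1m\sum_i\sigma_i(\Gamma+\gamma)^{-1/2}Z_i\Big\|\le8\sqrt{2N_\Gamma/m}.
\]
For small $c$ this is at most $1/(8M)$. By the bounded differences inequality, with probability at least $1-e^{-m/(32M^2)}$ one has $\ip{\hat\Gamma v}v\ge1/(64M)$ on all of $\mathcal V$. By homogeneity, the inequality defining $\Omega$ then holds for all $v$ with $\gamma\|v\|^2\le\ip{\Gamma v}v$. For the remaining $v$ it holds because $\gamma\|v\|^2\ge\ip{(\Gamma+\gamma)v}v/2$.

The minimizer of $J$ is $\beta_\gamma=(\Gamma+\gamma)^{-1}\E[WZ]$, and $J(\beta)-\min J=\|(\Gamma+\gamma)^{1/2}(\beta-\beta_\gamma)\|^2$. Both $\hat\beta-\beta_\gamma$ and $\tilde\beta-\beta_\gamma$ have the form
\[
(\hat\Gamma+\gamma)^{-1}\frac1m\sum_i\big(S_iZ_i-\E[SZ]\big),
\]
with $S=W-\ip{\beta_\gamma}Z$ and $S=-\ip{\beta_\gamma}Z$, respectively. In both cases the expectation to be bounded is at most
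\[
c^{-2}m^{-1}\E\big[S^2\|(\Gamma+\gamma)^{-1/2}Z\|^2\big]\le c^{-2}m^{-1}MN_\Gamma\,\E S^2,
\]
by the Cauchy--Schwarz inequality in each coordinate. Finally, $\E S^2\le\min J$ in the first case, and $\E S^2\le J(0)-\min J\le\E W^2$ in the second.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $A$ be a covariance operator with eigenvalues $s_1\ge s_2\ge\cdots$. Let $G$ be Gaussian with arbitrary mean. Suppose that its covariance has the same nonzero eigenvalues as $A-A'$, where $0\le A'\le A$ and $A'$ has rank at most $D$. Then, for $r\ge1$,
\[
\PP\big(\|G\|^2<rs_{D+r}/2\big)\le e^{-r/16}.
\]
\end{lemma}

\begin{proof}
By Weyl's inequality, the first $r$ eigenvalues of the covariance of $G$ are at least $s_{D+r}$. By Anderson's inequality, the probability is at most $\PP(\chi_r^2\le r/2)$, and the Chernoff bound makes this at most $e^{-r/16}$.
\end{proof}

The lemma applies when a Gaussian element with covariance $A$ is conditioned on $D$ linear functionals. It also applies when the element is multiplied by an orthogonal projection $Q$ of corank $D$, since $QAQ$ and $A^{1/2}QA^{1/2}$ have the same nonzero eigenvalues.

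The third lemma is the source of the fast rates. It does not require invertibility.

\begin{lemma}\label{lem:recover}
Let $(z_i)$ be a finite or infinite sequence in $H$ with $\sum_i\|z_i\|^2<\infty$. Let $\zeta_i$ be independent centered Gaussian elements whose common covariance has eigenvalues $b_1\ge b_2\ge\cdots>0$. Consider \eqref{eq:fma} with fixed $\theta_1,\dots,\theta_{q-1},\theta^\circ\in\cL$ and
\[
\theta_q=\theta^\circ+\sum_iz_i\otimes\zeta_i .
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $C_X=\sum_{\ell=0}^q\theta_\ell\Sigma\theta_\ell^*$. Fix $\delta\in(0,1]$ and put $r=\lceil\delta D\rceil$. For almost every realization of $(\zeta_i)$, all large $D$ and all indices $i\le D$, there is $v_i\in H$ with
\[
\|v_i\|^2\le\frac2{rb_{D+r}},\qquad\E\big(\ip{z_i}{\eps_0}-\ip{v_i}{X_q}\big)^2\le\mu_D\|v_i\|^2,
\]
where the expectation is over the innovations.
\end{lemma}

\begin{proof}
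Write $X_q=X^{(i)}+\ip{z_i}{\eps_0}\zeta_i$. The covariance operator $C^{(i)}$ of $X^{(i)}$ does not depend on $\zeta_i$. Let $Q$ project onto the orthogonal complement of its first $D$ eigenfunctions. By Lemma \ref{lem:gauss}, applied conditionally on $(\zeta_j\colon j\ne i)$, one has $\|Q\zeta_i\|^2\ge rb_{D+r}/2$ except with probability $e^{-r/16}$. Since $\sum_DDe^{-\delta D/16}<\infty$, this bound holds almost surely for all large $D$ and all $i\le D$.

Put $v_i=Q\zeta_i/\|Q\zeta_i\|^2$. Then $\ip{v_i}{\zeta_i}=1$, so $\ip{v_i}{X_q}-\ip{z_i}{\eps_0}=\ip{v_i}{X^{(i)}}$. The variance of this variable is at most $\|v_i\|^2$ times the $(D+1)$st eigenvalue of $C^{(i)}$. The quadratic forms of $C^{(i)}$ and $C_X$ agree on $\zeta_i^\perp$. By the min-max principle, that eigenvalue is at most $\mu_D$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:K}]
The map $\sum_t\ip{x_t}{\eps_t}\mapsto(\Sigma^{1/2}x_t)_t$ extends to a unitary map from the closed linear span of the innovations onto $\ell^2(\mathbb Z;\overline{\operatorname{ran}}\,\Sigma)$. If $S$ corresponds to $(g_t)$, then $\E[S\eps_t]=\Sigma^{1/2}g_t$.

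Let $v=Ky$. Then $\E[\tilde e_yX_t]$ equals $v_t$ for $1\le t\le q$ and is zero otherwise. As $\eps_t=\sum_j\phi_jX_{t-j}$, it follows that $\E[\tilde e_y\eps_t]$ equals $w_t$ for $t\ge1$ and is zero for $t\le0$. Hence $\ip{Ky}y=\E\tilde e_y^2=\cE(v)$.

Now let $v$ be arbitrary with $\cE(v)<\infty$, and let $S$ correspond to $g_t=\Sigma^{-1/2}w_t1_{\{t\ge1\}}$. Then $\E S^2=\cE(v)$, and $\E[SX_t]$ equals $v_t$ for $1\le t\le q$ and is zero otherwise. Thus $\ip vy=\E[S\ip yY]=\E[S\tilde e_y]$, and the Cauchy--Schwarz inequality gives the second claim. The criterion for $K=0$ follows from the two claims.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:oracle}]
The $i$th window depends only on the innovations with indices from $(2i-2)(k+q)+1$ to $2i(k+q)$. The windows are therefore independent. Since $M\ge3$, the inequality $\E S^4\le M(\E S^2)^2$ passes from independent centered variables to their sums. It thus holds for all linear functionals of a window. The vector $(U,V)$ is the image of $2(k+q)$ innovations under an operator of norm at most $M$. Comparing eigenvalues gives, for $Z=(U,V)$ and for $Z=U$,
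\begin{equation}\label{eq:dim}
N_\Gamma\le2(k+q)M^2N(\gamma)\le CkN(\gamma).
\end{equation}
Let $\Omega_1$ and $\Omega_2$ be the events of Lemma \ref{lem:ridge} for the two steps, and put $\Omega=\Omega_1\cap\Omega_2$. They do not depend on $y$.

The pair $(\hat\beta,\hat\beta^+)=(\hat A^*y,(\hat A^+)^*y)$ is the ridge estimator for $W=\ip yY$ and $Z=(U,V)$. By the independence of $(p_y,U)$ and $(e_y,V)$, its criterion splits as
\begin{equation}\label{eq:J}
J(\beta,\beta^+)=\big\{\E(p_y-\ip\beta U)^2+\gamma_1\|\beta\|^2\big\}+\big\{\E(e_y-\ip{\beta^+}V)^2+\gamma_1\|\beta^+\|^2\big\}.
\end{equation}
Let $\sigma^2$ be the value of $\E(e_y-\ip{\beta^+}V)^2$ at $\beta^+=\hat\beta^+$. Lemma \ref{lem:ridge} gives
\[
\E[\sigma^21_{\Omega_1}]\le C\{\tau_k(\gamma_1;y)+\kappa_k(\gamma_1;y)\}.
\]
Condition on the first $m$ windows. Then $\hat B^*y$ is the ridge estimator for $W=\ip yY-\ip{\hat\beta^+}V$ and $Z=U$. By the same independence, its criterion is $\E(p_y-\ip\beta U)^2+\gamma_2\|\beta\|^2+\sigma^2$, with minimum $\tau_k(\gamma_2;y)+\sigma^2$. By Lemma \ref{lem:ridge}, the conditional expectation of $R_y(\hat B)1_{\Omega_2}$ is at most
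\[
\tau_k(\gamma_2;y)+C\frac{kN(\gamma_2)}m\big(\tau_k(\gamma_2;y)+\sigma^2\big).
\]
Multiply by $1_{\Omega_1}$ and take expectations. The assertion follows from $kN(\gamma_2)\le cm$ and $\tau_k(\gamma_1;y)\le\tau_k(\gamma_2;y)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:eff}]
(i) The estimator is a one-step correction with an estimated Riesz representer, a device used for instance in \cite{cns}. Put $k=\lceil\log^2n\rceil$, $\gamma=n^{-1/2}/\log n$ and $n_0=\lfloor n/\log n\rfloor$. Form the $2m$ windows of Algorithm \ref{algo} from $X_1,\dots,X_{n_0}$, so that $m\asymp n/\log^3n$. Compute $(\hat\beta,\hat\beta^+)=(\hat A^*y,(\hat A^+)^*y)$ from step (1) with $\gamma_1=\gamma$. From the other windows compute
\[
\hat u=\Big(\frac1m\sum_{i>m}U_i\otimes U_i+\gamma\Big)^{-1}(x,0,\dots,0).
\]
Let a superscript $t$ denote a shift in time by $t$, and let $\mathcal T=\{n_0+k+q,\dots,n-k-q\}$. The windows shifted by $t\in\mathcal T$ are jointly independent of the $2m$ training windows, and $|\mathcal T|/n\to1$. With $\hat\beta_0$ the coefficient of $X_0$ in $\hat\beta$, set
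\[
T_n'=\ip x{\hat\beta_0}+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\ip{\hat u}{U^t}\big(\ip y{Y^t}-\ip{\hat\beta}{U^t}-\ip{\hat\beta^+}{V^t}\big).
\]
Let $T_n$ be $T_n'$ truncated to $[-n,n]$. All bounds below are uniform over true parameters $\Theta'$ in a small neighborhood of $\Theta$.

Define
\[
\xi_t=\ip u{\eps_t},\quad g_t=\ip{\hat u}{U^t}-\xi_t,\quad g_t'=p_y^t-\ip{\hat\beta}{U^t},\quad\hat e_t=e_y^t-\ip{\hat\beta^+}{V^t}.
\]
Let $\E'$ denote expectation given the training windows, and put $\Delta=\E'g_t^2$, $\Delta'=\E'g_t'^2$ and $\sigma^2=\E'\hat e_t^2$ for $t\in\mathcal T$. Since $\E[\xi_0U]=(x,0,\dots,0)$, the vector $\hat u$ is the estimator $\tilde\beta$ of Lemma \ref{lem:ridge} for $W=\xi_0$. As in \eqref{eq:tau}, the minimum of its criterion is at most $C(\gamma+\rho^{2k})$. Note that
\[
\eta_n:=\gamma+\rho^{2k}+kN(\gamma)/m=o(n^{-1/2}),
\]
because $\alpha>1$. Each brace in \eqref{eq:J} exceeds its own minimum by at most $J-\min J$. Lemma \ref{lem:ridge} and \eqref{eq:dim} therefore give
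\begin{equation}\label{eq:nuis}
\E[\Delta1_{\Omega_2}]\le C\eta_n,\qquad\E[\Delta'1_{\Omega_1}]\le C\eta_n,\qquad\E[\sigma^21_{\Omega_1}]\le\kappa_k(\gamma;y)+C\eta_n .
\end{equation}
Moreover, $(\Delta,\Omega_2)$ is independent of $(\Delta',\sigma^2,\Omega_1)$.

Put $S_t=\xi_tg_t'+g_tg_t'+g_t\hat e_t$. Since $\E'[\xi_tg_t']=\ip{\Theta'x}y-\ip x{\hat\beta_0}$ and $\E'[g_t\hat e_t]=0$,
\[
T_n'-\ip{\Theta'x}y=\frac1{|\mathcal T|}\sum_t\xi_t\hat e_t+\frac1{|\mathcal T|}\sum_t(S_t-\E'S_t)+\E'[g_tg_t'].
\]
For $t<t'$, the variable $\xi_t$ is conditionally independent of $(\hat e_t,\xi_{t'},\hat e_{t'})$. The first term thus has conditional second moment exactly $\ip{\Sigma u}u\sigma^2/|\mathcal T|$. The sequence $(S_t)$ is conditionally $2(k+q)$-dependent. By the fourth-moment bound, the second term has conditional second moment at most $Ck(\Delta'+\Delta\Delta'+\Delta\sigma^2)/n$. The square of the third term is at most $\Delta\Delta'$. By \eqref{eq:nuis}, the last two terms have second moments $O(k\eta_n/n+\eta_n^2)=o(1/n)$ on $\Omega_1\cap\Omega_2$. For large $n$, truncation does not increase the error, and the complement of this event contributes at most $8n^2e^{-cm}$. Hence
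\[
n\,\E_{\Theta'}\big(T_n-\ip{\Theta'x}y\big)^2\le\ip{\Sigma u}u\,\kappa_k(\gamma;y)+o(1),
\]
where $\kappa_k$ is computed under $\Theta'$.

Given $\epsilon>0$, choose a fixed finite filter $\beta$ with $\E_\Theta(e_y-\ip\beta V)^2<\ip{Ky}y+\epsilon$. This variance is continuous in the parameter. Therefore $\kappa_k(\gamma;y)\le\ip{Ky}y+2\epsilon$ for all large $n$, uniformly on a small neighborhood of $\Theta$. This proves (i).

(ii) Put $\iota=\ip{\Sigma u}u\ip{Ky}y$ and assume that $\iota>0$. With $v=Ky$, consider the submodel $\Theta_h=\Theta+h\,u\otimes v$. In it, $\ip{\Theta_hx}y=\ip{\Theta x}y+h\iota$. Let $w_j$ be as in \eqref{eq:energy}. Filtering with the coefficients $\phi_j$ of the fixed $\Theta$ gives
\[
\tilde X_t:=\sum_{j\ge0}\phi_jX_{t-j}=\eps_t+h\sum_{j\ge1}w_j\xi_{t-j},\qquad X_t=\sum_{\ell=0}^q\theta_\ell\tilde X_{t-\ell}.
\]
It suffices to prove the bound in the more informative experiment in which $\tilde X_{1-q},\dots,\tilde X_n$ and $(\xi_t\colon t\le-q)$ are observed. The law of the latter sequence does not depend on $h$.

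Put $c_j=\ip u{w_j}$ and $\bar c=\sum_j|c_j|<\infty$. Define $\xi_t(h)=\xi_t$ for $t\le-q$, and recursively
\[
\xi_t(h)=\ip u{\tilde X_t}-h\sum_{j\ge1}c_j\xi_{t-j}(h),\qquad-q<t\le n .
\]
These are polynomials in $h$ with observable coefficients, and $\xi_t(h)=\xi_t$ at the true $h$. Given the earlier observations, $\tilde X_t$ is Gaussian with covariance $\Sigma$ and mean $h\sum_jw_j\xi_{t-j}(h)$. By Proposition \ref{prop:K}, $\sum_j\|\Sigma^{-1/2}w_j\|^2=\ip{Ky}y$, so this mean lies almost surely in the range of $\Sigma^{1/2}$. The Cameron--Martin formula gives a likelihood that is smooth in $h$. Its score is a sum of martingale differences, and the Fisher information is
\[
I_n(h)=\sum_{t=1-q}^n\E\Big\|\sum_{j\ge1}\chi_{t-j}\Sigma^{-1/2}w_j\Big\|^2,\qquad\chi_t=\frac{\partial}{\partial h}\big(h\,\xi_t(h)\big).
\]
Differentiating the recursion shows that $\chi_t=\xi_t-h1_{\{t>-q\}}\sum_jc_j\chi_{t-j}$ at the true $h$. For $|h|\bar c<1$, the sequence $(\chi_t)$ is thus the image of the white noise $(\xi_t)$ under a deterministic matrix of $\ell^2$ operator norm at most $(1-|h|\bar c)^{-1}$. Applying this in each coordinate of $H$ gives
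\[
I_n(h)\le(n+q)\,\iota\,(1-|h|\bar c)^{-2}.
\]
Take a smooth prior $\pi$ supported in $[-h_0,h_0]$ with finite Fisher information $I_\pi$, where $h_0\bar c<1$ and $h_0\|u\|\|v\|\le\delta$. By the van Trees inequality \cite{gill}, the Bayes mean squared error for $h$ is at least $(\int I_n\,d\pi+I_\pi)^{-1}$. Multiplying by $n\iota^2$ gives $\liminf_n\mathcal R_n(T_n,\delta)\ge\iota(1-h_0\bar c)^2$. Now let $h_0\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:ae}]
Let $b_j=1/(j\log^2(j+1))$, and let $\zeta,\zeta_1,\zeta_2,\dots$ be independent centered Gaussian elements with covariance $\sum_jb_j\nu_j\otimes\nu_j$. Fix $\theta^\circ\in\cL$. Constants may depend on the realized $\Theta$. Lemma \ref{lem:recover} is used with $\delta=1$, in which case $\|v_i\|^2\le4\log^2(2D+1)$.

(i) Take $\Xi=\sum_ib_i^{1/2}\nu_i\otimes\zeta_i$, which is almost surely Hilbert--Schmidt. For $d\le D$, put $F=\sum_{i\le d}b_i^{-1/2}v_i\otimes\nu_i$, with $v_i$ from Lemma \ref{lem:recover}. Then
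\begin{equation}\label{eq:F}
\E\|\eps_0-FX_q\|^2+\gamma\|F\|_\cS^2\le4(\mu_D+\gamma)\log^2(2D+1)\sum_{i\le d}b_i^{-1}+\sum_{i>d}\lambda_i .
\end{equation}
The map $y\mapsto(z_1,\dots,z_q)$ in \eqref{eq:split} is bounded. Choosing $\beta=(F^*z_1,\dots,F^*z_q,0,\dots,0)$ in the definition of $\kappa_k$ therefore gives, for $k\ge q$,
\begin{equation}\label{eq:sumkappa}
\operatorname{tr}K\le\sum_y\kappa_k(\gamma;y)\le C\big(\E\|\eps_0-FX_q\|^2+\gamma\|F\|_\cS^2\big).
\end{equation}
As $C_X$ has finite trace, $\mu_D=O(1/D)$. Letting $\gamma\to0$, then $D\to\infty$ and then $d\to\infty$ shows that $K=0$.

(ii) Weyl's inequality gives $\mu_{(q+1)j+1}\le\lambda_{j+1}\sum_\ell\|\theta_\ell\|_\cL^2$, so $\mu_D\le CD^{-\alpha}$. Write $\gamma=\gamma_1=\gamma_2$. Since $kN(\gamma)\le Cn/\log^3n$ and $m\asymp n/\log^2n$, Theorem \ref{th:oracle} applies for large $n$. Also $\rho^{2k}=o(\gamma)$.

For the first claim take $\Xi=\sum_{t=1}^qz_t\otimes\zeta_t$, with $z_t$ from \eqref{eq:split}. This choice is legitimate because the $z_t$ do not involve $\theta_q$. Apply Lemma \ref{lem:recover} with $D=n$, and put $\beta=(v_1,\dots,v_q,0,\dots,0)$. Then
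\[
e_y-\ip\beta V=\sum_{t=1}^q\big(\ip{z_t}{\eps_t}-\ip{v_t}{X_{t+q}}\big),
\]
so $\kappa_k(\gamma;y)\le C(\mu_n+\gamma)\log^2n\le C\gamma\log^2n$. By \eqref{eq:tau}, $\tau_k(\gamma;y)\le C\gamma$. The claim follows from Theorem \ref{th:oracle} and Markov's inequality.

For the second claim use $\Xi$ from part (i), with $D=n$ and $d=\lceil n^{\alpha/(\alpha+1)}\rceil$. By \eqref{eq:F} and \eqref{eq:sumkappa},
\[
\sum_y\kappa_k(\gamma;y)\le C\big(\gamma d^2\log^4n+d^{1-\alpha}\big)\le Cn^{-\alpha(\alpha-1)/(\alpha+1)}(\log n)^{5\alpha+4}.
\]
By \eqref{eq:tau}, $\sum_y\tau_k(\gamma;y)\le C\gamma\|\Theta\|_\cS^2$. It remains to sum the bound of Theorem \ref{th:oracle} over $y$.

(iii) Take $\Xi=\|y_q\|^{-2}\zeta\otimes y_q$, with $\zeta$ independent of the innovations. Then $\Theta^*y$ is a fixed vector plus $\zeta$. Given the innovations, the data are functions of the $n$ linear functionals $\ip\zeta{\eps_t}$, $1-q\le t\le n-q$. Condition on the innovations and on these functionals, which fixes $T_n$. The unconditional covariance of $\Sigma^{1/2}\zeta$ has eigenvalues $\lambda_jb_j$. Lemma \ref{lem:gauss} with $D=r=n$ gives
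\[
\PP\big(L_y(T_n)<n\lambda_{2n}b_{2n}/2\big)\le e^{-n/16}.
\]
Since $nb_{2n}/2=1/(4\log^2(2n+1))$, the Borel--Cantelli lemma and Fubini's theorem complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:minimax}]
(i) One has $\gamma_1\le\gamma_2$ because $s\le1$, and $kN(\gamma_1)=o(m)$ as before. By Theorem \ref{th:oracle}, \eqref{eq:tau} and $\kappa_k\le\kappa_1$, uniformly on $\mathcal P_s$,
\[
\E[R_y(\hat B)1_\Omega]\le C\Big(\gamma_2+\frac{\log^4n}n\,\gamma_2^{-1/\alpha}\gamma_1^s\Big)\le C\psi_n(\log n)^{5\alpha}.
\]
The last step uses $\psi_n^{-1/\alpha}n^{-1-s\alpha}=\psi_n$. Markov's inequality gives the claim.

(ii) In the family constructed next, the noise can be removed exactly, but only by a functional of more coordinates than $n$ observations can identify. Put $d=\lceil n^{(1+s\alpha)/(1+\alpha)}\rceil\le n$ and $D=16(n+1)$. Choose $y',f_1,\dots,f_d,g_1,\dots,g_D$ so that, together with $y$, they are orthonormal. Let $\xi_t\in\mathbb R$, $\eta_t\in\mathbb R^d$ and $\omega_t\in\mathbb R^D$ be independent standard Gaussian. For $a\in\mathbb R^d$ and $u\in\mathbb R^D$, define
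\begin{align*}
\eps_t&=\xi_ty+(u^\top\omega_t)y'+d^{-\alpha/2}\sum_{j\le d}\eta_{tj}f_j+D^{-\alpha/2}\sum_{j\le D}\omega_{tj}g_j,\\
\theta_1&=\Big(\sum_{j\le d}a_jf_j\Big)\otimes y+\tfrac14\,y\otimes y'.
\end{align*}
Observing $X_t$ amounts to observing $\eta_t$, $\omega_t$ and
\[
S_t=\xi_t+d^{-\alpha/2}a^\top\eta_{t-1},\qquad S_t'=\tfrac14\xi_{t-1}+u^\top\omega_t .
\]

\emph{Membership in $\mathcal P_s$.} Suppose that $|a|\le1/4$ and $|u|^2\le2D^{-s\alpha}$. Then $\|\theta_1\|_\cL\le1/4$ and $\E\|\eps_0\|^2\le5$. The nonzero eigenvalues of $\Sigma$ are $1$, $D^{-\alpha}+|u|^2\le3$, $d$ copies of $d^{-\alpha}$ and $D-1$ copies of $D^{-\alpha}$. For any $\lambda>0$, at most $8\lambda^{-1/\alpha}$ of them are at least $\lambda$, and so $\lambda_j\le8^\alpha j^{-\alpha}$. The two choices $\beta=4y'$ and $\beta=4y'-4D^{\alpha/2}\sum_ju_jg_j$ show that, for $\gamma\le1$,
\[
\kappa_1(\gamma;y)\le16\gamma+16|u|^2\min(1,\gamma D^\alpha)\le48\gamma^s .
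\]
The process therefore belongs to $\mathcal P_s$. Under the independent priors $a\sim N(0,(32d)^{-1}I)$ and $u\sim N(0,D^{-1-s\alpha}I)$, both norm constraints hold with probability tending to one.

\emph{The posterior of $a$.} Reveal $\eta_0,\dots,\eta_n$, $\omega_1,\dots,\omega_{n+1}$, $S_1,\dots,S_n$ and $S_1',\dots,S_{n+1}'$. All singular values of a standard Gaussian $p\times p'$ matrix, $p\ge p'$, lie within $\sqrt{p'}+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$; see Davidson and Szarek \cite{ds}. Hence, with probability tending to one,
\[
(\omega_t^\top\omega_{t'})_{t,t'\le n+1}\ge\frac D4\,I,\qquad\sum_{t=0}^{n-1}\eta_t\eta_t^\top\le9nI .
\]
Condition on such $\eta$ and $\omega$. The vector $(u^\top\omega_t)_{t\le n+1}$ is Gaussian, independent of $a$ and $\xi$, with covariance at least $D^{-s\alpha}I/4$. In distribution it is the sum of a vector with covariance $D^{-s\alpha}I/4$ and an independent Gaussian vector. Reveal the second summand too.

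The $S_t'$ now provide observations of $\xi_0,\dots,\xi_n$ with independent errors of variance $4D^{-s\alpha}$. Given these observations, the $\xi_t$ are independent Gaussian variables with variance $\sigma^2=(1+D^{s\alpha}/4)^{-1}\ge\frac45D^{-s\alpha}$. After conditioning also on $S_1,\dots,S_n$, the law of $a$ is Gaussian with precision
\[
32d\,I+\sigma^{-2}d^{-\alpha}\sum_{t=0}^{n-1}\eta_t\eta_t^\top\le\big(32d+Cn^{1+s\alpha}d^{-\alpha}\big)I\le Cd\,I .
\]
By Lemma \ref{lem:gauss} with $A'=0$, every estimator $\hat a$ satisfies $|\hat a-a|^2\ge c$ with conditional probability at least $1-e^{-d/16}$.

For $\hat a_j=\ip{T_n^*y}{f_j}$ one has $L_y(T_n)\ge d^{-\alpha}|\hat a-a|^2$, and $d^{-\alpha}\asymp\psi_n$. Under the prior, the probability that the process lies in $\mathcal P_s$ and $L_y(T_n)\ge c\psi_n$ thus tends to one, uniformly in $T_n$. This implies (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:design}]
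Write $\theta_1=\varsigma\tilde\theta$ with $\varsigma=a/\|\tilde\theta\|_\cL$. Also write $\tilde\theta=\sum_iz_i\otimes\zeta_i$, where $z_i=2^{-i/2}f_i$ and the $\zeta_i$ are independent Gaussian with covariance $\sum_j2^{-j}f_j\otimes f_j$. Constants $C$ may depend on $\tilde\theta$ and $a$. By the Borel--Cantelli lemma, almost surely $\|\zeta_i\|^2\le Ci$ for all $i$.

(i) Consider first the process with coefficient $\tilde\theta$. Its covariance operator is
\[
\sum_j4^{-j}f_j\otimes f_j+\sum_i8^{-i}\zeta_i\otimes\zeta_i .
\]
Removing $3p$ terms of the first sum and $2p$ terms of the second shows that $\mu_{5p+1}\le Cp\,2^{-6p}$. Hence $\mu_D\le\gamma:=2^{-1.15D}$ for large $D$. Lemma \ref{lem:recover} with $\delta=1/20$ provides vectors $v_i$ with $\|v_i\|^2\le2^{1.05D}$ for large $D$, so that $\gamma\|v_i\|^2\le2^{-D/10}$.

For the process with coefficient $\varsigma\tilde\theta$,
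\[
\varsigma^{-1}\ip{v_i}{X_1}-\ip{z_i}{\eps_0}=\varsigma^{-1}\ip{v_i}{\eps_1}+\ip{\tilde\theta^*v_i-z_i}{\eps_0}.
\]
The two terms on the right are independent. The variance is therefore at most $\max(1,\varsigma^{-2})$ times its value at $\varsigma=1$, simultaneously for all $\varsigma>0$. Put $d=\lfloor D/30\rfloor$ and $F=\varsigma^{-1}\sum_{i\le d}2^{i/2}v_i\otimes f_i$. Then
\[
\sum_y\kappa_1(\gamma;y)\le\E\|\eps_0-FX_1\|^2+\gamma\|F\|_\cS^2\le C\big(2^{d-D/10}+4^{-d}\big)\le C2^{-D/15}.
\]
The identity $\theta_1\eps_0-(\theta_1-\theta_1^2F)X_0=-\theta_1^2(\eps_{-1}-FX_0)$ and $\|\theta_1\|_\cS<\infty$ give likewise $\sum_y\tau_1(\gamma;y)\le C2^{-D/15}$.

Assumption \ref{ass} holds with $M=3$ and $\rho=a$, so the constant $c$ of Theorem \ref{th:oracle} is absolute. Use Algorithm \ref{algo} with $k=1$, $m=\lfloor n/8\rfloor$, $D=\lfloor cm\rfloor$ and $\gamma_1=\gamma_2=\gamma$. Theorem \ref{th:oracle} applies, because $N(\gamma)\le\log_4(1/\gamma)+2\le D$ for large $D$. Together with \eqref{eq:LR}, it gives $\E[L(\hat\Theta)1_\Omega]\le C2^{-D/15}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $L(\hat\Theta)\le2^{-D/20}$ for all large $n$.

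Let $P$ project onto the span of $f_1,\dots,f_{d'}$, where $d'=\lfloor D/60\rfloor$, and set $\check\theta_n=\hat\Theta P$. Then
\[
\|\check\theta_n-\theta_1\|_\cS^2\le4^{d'}L(\hat\Theta)+\varsigma^2\sum_{i>d'}2^{-i}\|\zeta_i\|^2\le CD\,2^{-D/60}.
\]
Since $D/n$ tends to a positive absolute constant, (i) follows.

(ii) First fix a deterministic $\varsigma>0$ and let $\theta_1=\varsigma\tilde\theta$. The vector $\zeta=\tilde\theta^*f_1$ is Gaussian with covariance eigenvalues $2^{-1-i}$, and it is independent of $(\tilde\theta^*f_j\colon j\ge2)$. Given the latter vectors and the innovations, the data depend on $\zeta$ only through $\ip\zeta{\eps_t}$, $0\le t<n$. Lemma \ref{lem:gauss} with $D=r=n$ gives
\[
\PP\big(\|T_n^*f_1-\varsigma\zeta\|^2<\varsigma^2n\,4^{-n-1}\big)\le e^{-n/16}.
\]
Hence almost surely $\|T_n-\theta_1\|_\cL\ge2^{-n}$ for all large $n$. By Fubini's theorem, for almost every $\tilde\theta$ this holds for Lebesgue almost every $\varsigma$. It therefore holds for almost every $a=\varsigma\|\tilde\theta\|_\cL$.
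\end{proof}

\end{document}
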